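# The Price of Lipschitz Policy Ensembles in Graphon Mean-Field Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphon mean-field control (GMFC) replaces $N$ cooperating agents by a continuum of labelled agents. The $\mathcal O(1/\sqrt N)$ guarantee of Hu, Wei, Yan and Zhang assumes that the policy is an $L$-Lipschitz function of the label. We determine the worst-case cost of this assumption over finite-state tasks with Lipschitz data, under the usual contraction condition $\gamma(1+L_P)<1$. On **every** nonconstant Lipschitz graphon, the cost is $\Theta(L^{-1/2})$ for stationary policies and $\Theta(L^{-1})$ for time-dependent policies. Four states and two actions suffice for the lower bounds. For graphs converging to such a graphon at rate $1/\sqrt N$, stationary Lipschitz ensembles are $\mathcal O(1/\sqrt N)$-optimal, uniformly over tasks, if and only if $L=\Omega(N)$. When tasks may contain uncontrolled agents with label-dependent initial states, we also determine both costs up to logarithmic factors for every measurable graphon with degrees bounded away from zero.

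## 1 Introduction

Mean-field control makes cooperative multi-agent reinforcement learning (MARL) tractable for large homogeneous populations [7]. For nonuniform interactions on dense graphs, Hu, Wei, Yan and Zhang [8] propose GMFC. Each agent carries a label $\alpha\in[0,1]$, a planner chooses a policy ensemble $(\pi^\alpha)_\alpha$, and agent $i$ of the finite system uses $\pi^{i/N}$. Their approximation theorem assumes that all ensembles are Lipschitz in $\alpha$ with a common constant $L$.

Such regularity is familiar from graphon games. Cui and Koeppl [4] work with ensembles that are Lipschitz apart from finitely many jumps, and note that neural-network policies typically have this property. Zhang, Tan, Wang and Yang [14] prove Lipschitz continuity of optimal policies in regularized games. On the cooperative side, Cao and Laurière [2] establish continuity properties of the optimality system for linear diffusions. Djete [6] studies convergence without continuity of the graphon, Mekkaoui and Pham [10] prove quantitative propagation of chaos for centralized controls, and Anand et al. [1] study neighborhood subsampling. To our knowledge, the reward lost by requiring Lipschitz dependence on the label has not been quantified.

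**Our Work.** We prove three results for tasks with Lipschitz data and $\gamma(1+L_P)<1$.

First, on every nonconstant Lipschitz graphon, the worst-case loss of stationary $L$-Lipschitz ensembles with $D$ jumps is $\Theta(1/(\sqrt L+D))$. For time-dependent ensembles it is $\Theta(1/(L+D))$. The square root arises because all stationary policies between two good ones can be bad. Passing from one to the other then costs $1/L$. A task can ask for $n$ such passages, each worth $1/n^2$, and the worst case is $n\approx\sqrt L$.

Second, we transfer the lower bound to $N$ agents. No fixed $L$ gives asymptotic optimality, so the approximation theorem of [8] needs a correction. On a nonconstant Lipschitz graphon, a uniform rate $1/\sqrt N$ requires $L=\Omega(N)$. This is the scale at which the assumption becomes vacuous, since every tuple of $N$ policies is interpolated by a $2N$-Lipschitz ensemble.

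Third, we prove a converse approximation theorem for measurable graphons, allowing tasks with uncontrolled agents. If degrees are bounded below, the stationary loss equals, up to logarithms, the best trade-off between the cut-norm error of a block approximation and a charge of $1/L$ per block. The time-dependent loss equals the cut-norm modulus of continuity at scale $1/L$, up to one logarithm.

Several ingredients are classical. Competition between oscillation and interface cost appears in Müller's work on microstructure [11], and rates for penalizing switches in time appear in [3]. Our upper bounds use a Carathéodory argument of Shapley–Folkman type [13] and the averaging of occupation measures of Derman and Strauch [5]. The converse theorem adapts the exhaustion argument behind Nikishin's factorization theorem [12].

**Outline.** Section 2 describes the model. Section 3 states the results, and Section 4 proves them. Section 5 gives examples, including the graphons used in the experiments of [8].

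## 2 Cooperative MARL and Lipschitz Ensembles

### 2.1 Preliminary: Regularity of Graphons

Let $\mathcal I=[0,1]$. A graphon is a symmetric measurable function $W:\mathcal I^2\to[0,1]$. We write $Wh(\alpha)=\int W(\alpha,\beta)h(\beta)\,d\beta$, so $W1$ is the degree. We call $W$ Lipschitz if $|W(\alpha,\beta)-W(\alpha',\beta)|\le L_W|\alpha-\alpha'|$. The cut norm of a kernel satisfies [9, Lemma 8.11]
$$\|Z\|_\square\le\sup_{|h|\le1}\|Zh\|_1\le4\|Z\|_\square .$$

A *partition* $\mathcal Q$ always means a partition of $\mathcal I$ into finitely many intervals. Let $E_{\mathcal Q}$ average over its cells, and let $W_{\mathcal Q}=E_{\mathcal Q}WE_{\mathcal Q}$ be the associated block graphon. Define
$$e(\mathcal Q)=\sup_{|h|\le1}\|Wh-E_{\mathcal Q}Wh\|_1=\sup_{|h|\le1}\|W(h-E_{\mathcal Q}h)\|_1 .$$
The two expressions agree by duality. With $E=E_{\mathcal Q}$, the identities $W-W_{\mathcal Q}=(1-E)W+EW(1-E)$ and $(1-E)W=(1-E)(W-W_{\mathcal Q})$ give
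$$\tfrac12\|W-W_{\mathcal Q}\|_\square\le e(\mathcal Q)\le8\|W-W_{\mathcal Q}\|_\square. \tag{2.1}$$

We measure the regularity of $W$ by
$$\Sigma_L=\inf_{\mathcal Q}\Big\{\|W-W_{\mathcal Q}\|_\square+\frac{|\mathcal Q|}{L}\Big\},\qquad 
\omega(u)=\sup_{|h|\le1,\ 0\le\delta\le u\wedge1}\int_0^{1-\delta}|Wh(\alpha+\delta)-Wh(\alpha)|\,d\alpha .$$
Note that $\omega\le1$ and $\omega(ku)\le k\omega(u)$ for positive integers $k$.

### 2.2 The Finite-Agent System

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, and let $\mathcal B$ be the set of measures on $\mathcal S$ of mass at most one. Let $W_N$ be a step graphon on the cells $(\frac{i-1}N,\frac iN]$. As in [8], the weights $\xi_{ij}$ either equal $W_N(\frac iN,\frac jN)$ or are Bernoulli variables with these means, independent up to symmetry.

Agents start independently with law $\mu$. Agent $i$ follows a stationary policy $\pi^i$, chosen before the weights are drawn:
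$$a_t^i\sim\pi^i(\cdot|s_t^i),\qquad s_{t+1}^i\sim P(\cdot|s_t^i,\mu_t^{i,W_N},a_t^i),\qquad \mu_t^{i,W_N}=\frac1N\sum_j\xi_{ij}\delta_{s_t^j}.$$
For a discount factor $\gamma\in(0,1)$, put
$$J_N(\pi^1,\dots,\pi^N)=\frac1N\sum_i\mathbb E\sum_{t\ge0}\gamma^tr(s_t^i,\mu_t^{i,W_N},a_t^i),\qquad V_N=\sup J_N .$$

### 2.3 GMFC with Lipschitz Ensembles

A *policy* is a sequence $\pi=(\pi_t(\cdot|s))_{t\ge0}$, and it is *stationary* if it does not depend on $t$. An *ensemble* $\boldsymbol\pi=(\pi^\alpha)_{\alpha\in\mathcal I}$ is a measurable family of policies. Starting from measurable initial laws $\mu_0^\alpha=\mu^\alpha$, it generates
$$z_t^\alpha=\int W(\alpha,\beta)\mu_t^\beta\,d\beta,\qquad \mu_{t+1}^\alpha=\sum_{s,a}\mu_t^\alpha(s)\pi_t^\alpha(a|s)P(\cdot|s,z_t^\alpha,a).$$
Its reward is
$$J(\boldsymbol\pi)=\sum_{t\ge0}\gamma^t\int\sum_{s,a}\mu_t^\alpha(s)\pi_t^\alpha(a|s)r(s,z_t^\alpha,a)\,d\alpha .$$

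**Definition 2.1.** An ensemble is *$L$-Lipschitz with $D$ jumps* if there is a partition into at most $D+1$ cells, on each of which
$$\sup_{t,s}\|\pi_t^\alpha(\cdot|s)-\pi_t^\beta(\cdot|s)\|_1\le L|\alpha-\beta|.$$

Let $V$ be the supremum of $J$ over stationary ensembles, and $V_{L,D}$ the supremum over those satisfying Definition 2.1. Write $V^{\rm td}$ and $V^{\rm td}_{L,D}$ when time dependence is allowed. We omit $D$ when $D=0$. Finally, $\boldsymbol\Pi_L$ is the set of stationary $L$-Lipschitz ensembles, and $\Gamma^N\boldsymbol\pi=(\pi^{i/N})_{i\le N}$.

## 3 Main Results

### 3.1 Lipschitz Graphons

Fix $|\mathcal S|\ge4$, $|\mathcal A|\ge2$, $L_r,M_r>0$, and $L_P\ge0$ with $\gamma(1+L_P)<1$. A *task* is a triple $(P,r,(\mu^\alpha)_\alpha)$ satisfying the following assumptions.

**Assumption 3.1 (transitions and rewards).** We have $|r|\le M_r$ and, for all $s,a$ and $z,z'\in\mathcal B$,
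$$\|P(\cdot|s,z,a)-P(\cdot|s,z',a)\|_1\le L_P\|z-z'\|_1,\qquad |r(s,z,a)-r(s,z',a)|\le L_r\|z-z'\|_1 .$$

**Assumption 3.2 (initial laws).** There is a possibly empty set $\mathcal S_0$ of *uncontrolled* states, closed under $P$, on which $P$ and $r$ do not depend on the action. For $s\notin\mathcal S_0$, the mass $\mu^\alpha(s)$ does not depend on $\alpha$.

A task is *standard* if $\mu^\alpha\equiv\mu$, as in the approximation theorem of [8]. Positive constants $c,C$ depend only on $W$ and the fixed parameters above. The symbol $\asymp$ denotes two-sided bounds with such constants.

**Theorem 3.3 (Price of Lipschitz Ensembles).** *Let $W$ be any nonconstant Lipschitz graphon. For $L\ge1$ and integers $D\ge0$,*
$$\sup_{\text{standard tasks}}(V-V_{L,D})\asymp\frac1{\sqrt L+D},\qquad 
\sup_{\text{standard tasks}}(V^{\rm td}-V^{\rm td}_{L,D})\asymp\frac1{L+D}.$$
*Moreover, there is a single standard task with $V-V_L\ge c/(\sqrt L\log^2L)$ for all $L\ge2$.*

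The tasks in all our lower bounds have deterministic transitions that do not depend on the mean field.

### 3.2 Finite-Agent Approximation

Put
$$\epsilon_N=N^{-1/2}+\|W_N-W\|_\square,\qquad \mathrm{Gap}_{N,L}=V_N-\sup_{\boldsymbol\pi\in\boldsymbol\Pi_L}J_N(\Gamma^N\boldsymbol\pi).$$

**Theorem 3.4 (Finite-Agent Gap).** *Let $W$ be Lipschitz and $L\ge1$. Every standard task satisfies*
$$|V_N-V|\le C\epsilon_N,\qquad \mathrm{Gap}_{N,L}\le C(L^{-1/2}+\epsilon_N).$$
*If $W$ is nonconstant, then for each $L$ there is a standard task such that, for all $N$,*
$$\mathrm{Gap}_{N,L}\ge cL^{-1/2}-C\epsilon_N .$$
*If also $\|W_N-W\|_\square=\mathcal O(N^{-1/2})$, it follows that $\mathrm{Gap}_{N,L_N}=\mathcal O(N^{-1/2})$ uniformly over standard tasks if and only if $L_N=\Omega(N)$.*

**Remark 3.5.** Assumption 3.6 of [8] requires every admissible ensemble to be $L$-Lipschitz, while $V_N$ optimizes over all tuples. Read this way, Theorem 3.7 of [8] asserts that $V_N\to V_L$, and Theorems 3.3 and 3.4 refute it. The proof there compares the two suprema through step ensembles, which violate that assumption. The first estimate of Theorem 3.4 recovers the value bound for measurable ensembles, under our contraction condition.

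### 3.3 Measurable Graphons

Let $\mathcal R_L=\sup(V-V_L)$ and $\mathcal R_L^{\rm td}=\sup(V^{\rm td}-V_L^{\rm td})$, where the suprema now run over all tasks.

**Theorem 3.6 (Characterization of the Loss).** *Let $W$ be a measurable graphon and $L\ge2$.*

1. *If $W1\ge d$ almost everywhere for some $d>0$, then*
$$\frac{c\,\Sigma_L}{\log^3L}\le\mathcal R_L\le C\,\Sigma_L\log L .$$
2. *With no condition on the degrees, and with the left side read as zero if $\omega(1/L)=0$,*
$$\frac{c\,\omega(1/L)}{\log(2/\omega(1/L))}\le\mathcal R_L^{\rm td}\le C\,\omega(1/L).$$

For instance, suppose in part 1 that the best cut-norm error with at most $K$ intervals is $K^{-\vartheta+o(1)}$, where $\vartheta>0$. Then $\mathcal R_L=L^{-\vartheta/(1+\vartheta)+o(1)}$.

## 4 Proofs of Main Results

### 4.1 Proof of Theorem 3.3: Upper Bounds

We first freeze the mean field. For $\nu\in\mathcal B$, a sequence $\zeta=(\zeta_t)$ in $\mathcal B$ and a policy $\pi$, define $m_t(\nu,\zeta,\pi)$ and $v(\nu,\zeta,\pi)$ by $m_0=\nu$ and
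$$m_{t+1}=\sum_{s,a}m_t(s)\pi_t(a|s)P(\cdot|s,\zeta_t,a),\qquad v=\sum_t\gamma^t\sum_{s,a}m_t(s)\pi_t(a|s)r(s,\zeta_t,a).$$
A *flow* $\boldsymbol\zeta$ is a measurable family of such sequences. Put $\|\boldsymbol\zeta\|_\gamma=\sum_t\gamma^t\int\|\zeta_t^\alpha\|_1d\alpha$ and
$$F_{\boldsymbol\pi}(\boldsymbol\zeta)_t^\alpha=\int W(\alpha,\beta)\,m_t(\mu^\beta,\zeta^\beta,\pi^\beta)\,d\beta,\qquad U(\boldsymbol\zeta,\boldsymbol\pi)=\int v(\mu^\alpha,\zeta^\alpha,\pi^\alpha)\,d\alpha .$$
The flow $\mathbf z$ generated by $\boldsymbol\pi$ satisfies $F_{\boldsymbol\pi}(\mathbf z)=\mathbf z$ and $U(\mathbf z,\boldsymbol\pi)=J(\boldsymbol\pi)$.

Let $\bar\mu$ be the common restriction of the $\mu^\alpha$ to $\mathcal S\setminus\mathcal S_0$. Both $m_t$ and $v$ are linear in $\nu$, and the contribution of $\mu^\alpha-\bar\mu$ does not depend on the policy. When comparing two ensembles in the same frozen flow, we may therefore replace $\mu^\alpha$ by $\bar\mu$.

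**Lemma 4.1.** *The following hold with constants independent of $W$.*

*(a) $F_{\boldsymbol\pi}$ is a contraction, and $|J(\boldsymbol\pi)-U(\boldsymbol\zeta,\boldsymbol\pi)|\le C\|F_{\boldsymbol\pi}(\boldsymbol\zeta)-\boldsymbol\zeta\|_\gamma$.*

*(b) Changing $\boldsymbol\pi$ on a set of measure $\eta$ changes $J$ by at most $C\eta$.*

*(c) Replacing $W$ by $W'$ changes $J(\boldsymbol\pi)$ by at most $C\|W-W'\|_\square$.*

*Proof.* Induction gives
$$\|m_t(\nu,\zeta,\pi)-m_t(\nu,\zeta',\pi)\|_1\le L_P\sum_{j<t}\|\zeta_j-\zeta_j'\|_1 .$$
Hence $F_{\boldsymbol\pi}$ has Lipschitz constant $\kappa=\gamma L_P/(1-\gamma)<1$, and $U(\cdot,\boldsymbol\pi)$ has Lipschitz constant $L_r+\kappa M_r$. Part (a) follows from $\|\mathbf z-\boldsymbol\zeta\|_\gamma\le(1-\kappa)^{-1}\|F_{\boldsymbol\pi}(\boldsymbol\zeta)-\boldsymbol\zeta\|_\gamma$.

For (b) and (c), apply (a) to the modified system, taking the original flow as $\boldsymbol\zeta$. In (b), the norm on the right is at most $2\eta/(1-\gamma)$, and $U$ changes by at most $2M_r\eta/(1-\gamma)$. In (c), that norm is at most $4|\mathcal S|\|W-W'\|_\square/(1-\gamma)$, and $U$ is unchanged. ∎

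The next result allows a different partition at each time. Using coarser partitions at later times avoids a logarithmic loss.

**Proposition 4.2.** *Let $\mathcal Q_0,\dots,\mathcal Q_{T-1}$ be partitions, and set*
$$K=\sum_{t<T}|\mathcal Q_t|,\qquad \Delta=\gamma^T+\sum_{t<T}\gamma^te(\mathcal Q_t).$$
*For each ensemble $\boldsymbol\pi$ there is a step ensemble $\hat{\boldsymbol\pi}$ with at most $(|\mathcal S|+1)K+2$ pieces and $|J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi)|\le C\Delta$. It is stationary if $\boldsymbol\pi$ is.*

*Proof.* Let $\mathbf z$ be the flow of $\boldsymbol\pi$. Set $\zeta_t=E_{\mathcal Q_t}z_t$ for $t<T$ and $\zeta_t=0$ otherwise. Then
$$\|F_{\boldsymbol\pi}(\boldsymbol\zeta)-\boldsymbol\zeta\|_\gamma\le2\|\mathbf z-\boldsymbol\zeta\|_\gamma\le C\Delta .$$
The common refinement $\mathcal Q$ of the partitions has at most $K$ cells, and $\zeta^\alpha$ is constant on each. Let $\Psi(\alpha)$ be the vector with the following coordinates:

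- $\mathbf 1_I(\alpha)$, for $I\in\mathcal Q$;
- $\mathbf 1_I(\alpha)\,m_t(\bar\mu,\zeta^\alpha,\pi^\alpha)(s)$, for $t<T$, $I\in\mathcal Q_t$ and $s\in\mathcal S$;
- $v(\bar\mu,\zeta^\alpha,\pi^\alpha)$.

The mean of a bounded map into a finite-dimensional space lies in the convex hull of its range. By Carathéodory's theorem, $\int\Psi=\sum_kw_k\Psi(\alpha_k)$ is a convex combination with at most $(|\mathcal S|+1)K+2$ terms.

The first coordinates show that the weights of the points in a cell $I\in\mathcal Q$ sum to $|I|$. Cut $I$ into intervals of these lengths $w_k$, and assign $\pi^{\alpha_k}$ to the corresponding interval. This defines $\hat{\boldsymbol\pi}$. Since $\Psi$ depends only on the cell and the policy, $\hat{\boldsymbol\pi}$ gives the same value of $\int\Psi$.

Thus $U(\boldsymbol\zeta,\hat{\boldsymbol\pi})=U(\boldsymbol\zeta,\boldsymbol\pi)$. For $t<T$ and $s\in\mathcal S$, the function
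$$h(\alpha)=m_t(\bar\mu,\zeta^\alpha,\hat\pi^\alpha)(s)-m_t(\bar\mu,\zeta^\alpha,\pi^\alpha)(s)$$
satisfies $|h|\le1$ and $E_{\mathcal Q_t}h=0$, so $\|Wh\|_1\le e(\mathcal Q_t)$. Hence $\|F_{\hat{\boldsymbol\pi}}(\boldsymbol\zeta)-F_{\boldsymbol\pi}(\boldsymbol\zeta)\|_\gamma\le C\Delta$. Apply Lemma 4.1(a) to both ensembles. ∎

**Corollary 4.3.** *Suppose $|W(\alpha,\beta)-W(\alpha',\beta)|\le L_W|\alpha-\alpha'|^\vartheta$, where $0<\vartheta\le1$. For every integer $K\ge1$, the reward of any ensemble is matched within $CK^{-\vartheta}$ by a step ensemble with at most $K$ pieces. Stationarity is preserved, and $C$ depends on $W$ only through $L_W$.*

*Proof.* For $k\ge1$, let $T=1+\lceil\log k/\log(1/\gamma)\rceil$, and let $\mathcal Q_t$ consist of $\lceil k\gamma^{t/2}\rceil$ equal intervals. Then $e(\mathcal Q_t)\le L_Wk^{-\vartheta}\gamma^{-t/2}$. Proposition 4.2 gives at most $C_1k$ pieces and error at most $Ck^{-\vartheta}$. Take $k=K/C_1$. For $K<C_1$, use the boundedness of $J$. ∎

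To smooth a step ensemble, extend it constantly beyond $1$ and set
$$\tilde\pi^\alpha=\frac L2\int_\alpha^{\alpha+2/L}\hat\pi^\beta\,d\beta. \tag{4.1}$$
This ensemble is $L$-Lipschitz, and it differs from $\hat{\boldsymbol\pi}$ only within distance $2/L$ of a jump. By Lemma 4.1(b), smoothing costs at most $C/L$ per piece.

Time-dependent ensembles admit a more efficient smoothing.

**Proposition 4.4.** *For every graphon, every task and $L\ge2$, we have $V^{\rm td}-V_L^{\rm td}\le C\omega(1/L)$.*

*Proof.* Let $\sigma=2/L$ and
$$G(\alpha,\beta)=\frac{\cosh((\alpha\wedge\beta)/\sigma)\,\cosh((1-\alpha\vee\beta)/\sigma)}{\sigma\sinh(1/\sigma)}.$$
This kernel is positive and symmetric, and integrates to one in either variable. Its logarithm is $1/\sigma$-Lipschitz in $\alpha$, and $G\le3\sigma^{-1}e^{-|\alpha-\beta|/\sigma}$. Since $\omega(u)\le(1+u/\sigma)\omega(\sigma)$, for $|h|\le1$ we obtain
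$$\iint G(\alpha,\beta)|Wh(\alpha)-Wh(\beta)|\le12\,\omega(\sigma),\qquad \|W(Gh-h)\|_1\le12\,\omega(\sigma). \tag{4.2}$$
The second estimate follows from the first by duality. Put $\theta=12|\mathcal S|\omega(\sigma)$.

Given $\boldsymbol\pi$ with flow $\mathbf z$, let $m_t^\beta=m_t(\bar\mu,z^\beta,\pi^\beta)$ and $\bar m_t=Gm_t$. Define
$$\hat\pi_t^\alpha(a|s)=\frac{\int G(\alpha,\beta)\,m_t^\beta(s)\pi_t^\beta(a|s)\,d\beta}{\bar m_t^\alpha(s)} .$$
The numerator and the denominator each either vanish identically in $\alpha$ or have a $1/\sigma$-Lipschitz logarithm. If the denominator vanishes, use a fixed action. Then $|\partial_\alpha\hat\pi_t^\alpha(a|s)|\le L\hat\pi_t^\alpha(a|s)$, so $\hat{\boldsymbol\pi}$ is $L$-Lipschitz.

Let $\hat m_t^\alpha=m_t(\bar\mu,z^\alpha,\hat\pi^\alpha)$. Average the recursion for $m_{t+1}^\beta$ against $G(\alpha,\beta)$, and replace $z_t^\beta$ in it by $z_t^\alpha$. This gives
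$$\|\hat m_{t+1}^\alpha-\bar m_{t+1}^\alpha\|_1\le\|\hat m_t^\alpha-\bar m_t^\alpha\|_1+L_P\int G(\alpha,\beta)\|z_t^\alpha-z_t^\beta\|_1\,d\beta .$$
By (4.2), $\int\|\hat m_t^\alpha-\bar m_t^\alpha\|_1d\alpha\le tL_P\theta$.

The same replacement shows that the frozen rewards of the two ensembles at time $t$ differ by at most $(L_r+tL_PM_r)\theta$. The second estimate in (4.2) gives
$$\int\|F_{\hat{\boldsymbol\pi}}(\mathbf z)_t^\alpha-z_t^\alpha\|_1d\alpha\le(1+tL_P)\theta .$$
Lemma 4.1(a) now yields $|J(\hat{\boldsymbol\pi})-J(\boldsymbol\pi)|\le C\theta\le C\omega(1/L)$. ∎

*Proof of the upper bounds in Theorem 3.3.* Corollary 4.3 with $K=D+1$ bounds both losses by $C/(D+1)$. Taking $K=\lceil\sqrt L\rceil$ and applying (4.1) bounds the stationary loss by $C(1/K+K/L)\le C/\sqrt L$. Since $\omega(u)\le L_Wu$, Proposition 4.4 bounds the time-dependent loss by $C/L$, the case $L<2$ being trivial. In each case take the smaller bound. ∎

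### 4.2 Proof of Theorem 3.3: Lower Bounds

**The basic task.** We use states $o,x,y,\dagger$ and actions $0,1$. Further states are never occupied, and further actions copy action $0$. Action $1$ sends $o$ to $o$ and $x$ to $y$. Every other state-action pair leads to $\dagger$. The initial law is $\frac12(\delta_o+\delta_x)$.

Let $b_0,b_1,\phi:[0,1]\to[-1,1]$ be 2-Lipschitz with $b_0(0)=\phi(0)=0$, and let $\chi\in\{0,1\}$. With $u=\min\{2z(y),1\}$, set
$$r(s,z,a)=\tfrac12b_0(u)+\mathbf 1_{s=y}\,b_1(u)+\mathbf 1_{s=o}\big(a\phi(u)-\chi(1-a)u\big). \tag{4.3}$$
Here and below, rewards are multiplied by a constant depending only on $L_r,M_r$ so that Assumption 3.1 holds. We suppress this factor.

For an ensemble, write $f(\alpha)=\pi_0^\alpha(1|x)$, $p_t(\alpha)=\pi_t^\alpha(1|o)$ and $g=Wf$. State $y$ is occupied only at time $1$, when $u=g(\alpha)$. All rewards at other times vanish. Therefore
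$$\frac2\gamma J(\boldsymbol\pi)=B(f)+\int\phi^+(g)-\int\ell,$$
where $\phi^\pm=\max\{\pm\phi,0\}$ and
$$B(f)=\int\big(b_0(g)+fb_1(g)\big),\qquad \ell=\phi^+(g)-p_0p_1\phi(g)+\chi p_0(1-p_1)g\ \ge0 .$$
For any $f$, the stationary choice $p_t=\mathbf 1_{\phi(g)>0}$ makes $\ell=0$. Hence $V=V^{\rm td}$, and
$$\frac2\gamma\big(V-J(\boldsymbol\pi)\big)\ge\max\Big\{\int\ell,\ \ \sup B-B(f)-\|\phi\|_\infty\Big\}. \tag{4.4}$$

In the stationary case, take $\chi=1$ and write $p=p_0=p_1$. In the time-dependent case, take $\chi=0$ and write $p=p_0p_1$. In both cases,
$$\ell\ge\tfrac1{16}\phi^+(g)\ \text{ where }p\le\tfrac34,\qquad \ell\ge\tfrac1{16}\phi^-(g)\ \text{ where }p\ge\tfrac14. \tag{4.5}$$
In the stationary case we also have
$$\ell\ge\tfrac3{16}g\quad\text{where }\tfrac14\le p\le\tfrac34. \tag{4.6}$$
Where the ensemble is $L$-Lipschitz, $p$ is $L/2$-Lipschitz in the stationary case and $L$-Lipschitz otherwise.

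The terms $b_0,b_1$ force the planner to create a nonconstant field, even when all degrees are equal. Write $\operatorname{osc}g=\max g-\min g$.

**Lemma 4.5.** *If $W$ is Lipschitz and nonconstant, there are $b_0,b_1$ as above and $\Lambda\in(0,1]$ such that, for all measurable $f:\mathcal I\to[0,1]$,*
$$\sup B-B(f)\ge\Lambda-\operatorname{osc}(Wf).$$

*Proof.* **Case 1: $W1$ is not constant.** Take $b_0=0$, $b_1=1$ and $\Lambda=\operatorname{osc}(W1)$. The claim follows from
$$0\le W1-Wf\le1-\int f=\sup B-B(f).$$

**Case 2: $W1\equiv d$.** Here $d>0$. Let $q(f)=\int g(g-df)$ with $g=Wf$. Since $\int(g-df)=0$ and $|g-df|\le1$,
$$|q(f)|=\Big|\int(g-\min g)(g-df)\Big|\le\operatorname{osc}g .$$
Suppose $q$ vanishes for all $f:\mathcal I\to[0,1]$. By polarization and continuity,
$$\int W(\alpha,\alpha')W(\alpha',\beta)\,d\alpha'=d\,W(\alpha,\beta)\quad\text{for all }\alpha,\beta .$$
Taking $\alpha=\beta$ shows that $W$ is positive on the diagonal, and hence near it. Each section $h=W(\cdot,\beta)$ satisfies $Wh=dh$, so
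$$\iint W(\alpha,\alpha')\big(h(\alpha)-h(\alpha')\big)^2=2\int h\,(dh-Wh)=0 .$$
Thus $h$ is locally constant, so $h\equiv d$ and $W\equiv d$, a contradiction.

We can therefore choose a sign for which $\Lambda=\sup(\pm q)>0$. Take $b_0(u)=\pm u^2$ and $b_1(u)=\mp d\cdot u$, so that $B=\pm q$. ∎

Let $\tau$ be the 1-periodic triangular wave with $\tau(u)=u$ on $[-\frac14,\frac14]$ and $\tau(u)=\frac12-u$ on $[\frac14,\frac34]$.

*Proof of the lower bounds in Theorem 3.3.* Take $b_0,b_1$ from Lemma 4.5, and put $\rho=\Lambda/4$. Divide $[0,\rho]$ into consecutive intervals, called *teeth*, whose lengths $\delta_1,\delta_2,\dots$ sum to $\rho$. On a tooth $(w,w+\delta)$, set $\phi(u)=\delta\,\tau((u-w)/\delta)$, and extend $\phi$ continuously with period $\rho$. Then $\phi$ is 1-Lipschitz and $|\phi|\le\rho$. Each of $\phi^+,\phi^-$ has integral $\delta^2/16$ over a tooth of length $\delta$.

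Fix an ensemble. If $\operatorname{osc}g<2\rho$, then (4.4) and Lemma 4.5 give $V-J\ge\gamma\rho/2$, which suffices.

Otherwise, the range of $g$ contains a full period $[j\rho,(j+1)\rho]$ with $j\ge1$. For its $k$th tooth, choose a closest pair of labels at which $g$ takes the two endpoint values. The open interval $I_k$ between them is mapped onto the open tooth. The $I_k$ are disjoint, and $g\ge\rho$ on them. Since $g$ is $L_W$-Lipschitz,
$$\int_{I_k}\phi^\pm(g)\ge\frac1{L_W}\Big|\int_{I_k}\phi^\pm(g)\,g'\Big|=\frac{\delta_k^2}{16L_W}.$$

Call $I_k$ *switching* if $p$ takes both a value below $\frac14$ and a value above $\frac34$ in it. By (4.5),
$$\int_{I_k}\ell\ge\frac{\delta_k^2}{256L_W}\quad\text{if $I_k$ is not switching}. \tag{4.7}$$
In the stationary case, a switching interval that contains no jump satisfies
$$\big|I_k\cap\{\tfrac14\le p\le\tfrac34\}\big|\ge\frac1{2L},\qquad\text{so that}\quad\int_{I_k}\ell\ge\frac{3\rho}{32L} \tag{4.8}$$
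by (4.6). It remains to choose the teeth and apply (4.4).

**Stationary ensembles.** Take $n=\lceil\sqrt L\rceil+2D$ equal teeth. At least $n/2$ of the $I_k$ contain no jump. Each contributes at least $c\min\{n^{-2},L^{-1}\}=cn^{-2}$, so $\int\ell\ge c/n$.

**Time-dependent ensembles.** Take $n=4\lceil L\rceil+2D$ equal teeth. At most $2L$ of the $I_k$ are longer than $1/(2L)$, and at most $D$ contain a jump. At least $n/2$ remain, and these are not switching. By (4.7), $\int\ell\ge c/n$.

**A single task.** Take $\delta_k=c_1/(k\log^2(k+1))$ for all $k\ge1$, with $c_1$ normalizing the sum to $\rho$. For $L\ge2$ and $k\le\lceil\sqrt L/\log^2L\rceil$, we have $\delta_k\ge c/\sqrt L$. For an ensemble in $\boldsymbol\Pi_L$, each of these teeth contributes at least $c/L$. Hence $\int\ell\ge c/(\sqrt L\log^2L)$. ∎

### 4.3 Proof of Theorem 3.4

We need a standard coupling estimate, uniform over policies.

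**Lemma 4.6.** *For a standard task, let $\boldsymbol\pi$ equal the stationary policy $\pi^i$ on $(\frac{i-1}N,\frac iN]$. Then $|J_N(\pi^1,\dots,\pi^N)-J(\boldsymbol\pi)|\le C\epsilon_N$.*

*Proof.* By Lemma 4.1(c), we may compute $J$ on $W_N$. Its flow then has a constant value $z_t^i$ on the $i$th cell. Let $\bar s_t^i$ be the chain with policy $\pi^i$ in this deterministic field, started at $s_0^i$.

Given the weights and the past, couple the next states of $s^i$ and $\bar s^i$ maximally, independently over $i$. The chains $\bar s^i$ are then mutually independent and independent of the weights. The measure $\frac1N\sum_j\xi_{ij}\delta_{\bar s_t^j}$ has mean $z_t^i$, and the variances of its coordinates sum to at most $1/N$. With $d_t=\frac1N\sum_j\mathbb P(s_t^j\ne\bar s_t^j)$, we obtain
$$\mathbb E\|\mu_t^{i,W_N}-z_t^i\|_1\le2d_t+\sqrt{|\mathcal S|/N},\qquad d_{t+1}\le d_t+\frac{L_P}2\Big(2d_t+\sqrt{|\mathcal S|/N}\Big).$$
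Thus $d_t\le(1+L_P)^t\sqrt{|\mathcal S|/N}$. The rewards at time $t$ differ by at most $C(1+L_P)^t/\sqrt N$, which is summable against $\gamma^t$. ∎

*Proof of Theorem 3.4.* Write $\boldsymbol\pi^{(N)}$ for the step ensemble of the tuple $\Gamma^N\boldsymbol\pi$. Lemma 4.6 gives $V_N\le V+C\epsilon_N$.

Let $L\le N$. Given a stationary ensemble, apply Corollary 4.3 with $K=\lceil\sqrt L\rceil$ to obtain $\hat{\boldsymbol\pi}$, and then (4.1) to obtain $\tilde{\boldsymbol\pi}\in\boldsymbol\Pi_L$. The ensembles $\tilde{\boldsymbol\pi}^{(N)}$ and $\hat{\boldsymbol\pi}$ differ only within distance $3/L$ of the jumps of $\hat{\boldsymbol\pi}$. Lemmas 4.1(b) and 4.6 give
$$\sup_{\boldsymbol\pi\in\boldsymbol\Pi_L}J_N(\Gamma^N\boldsymbol\pi)\ge V-CL^{-1/2}-C\epsilon_N .$$
Taking $L=N$ proves the value estimate. The upper bound on the gap follows for $L\le N$, and then for $L>N$ by monotonicity.

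For the lower bound, use the stationary task with $\lceil\sqrt L\rceil$ equal teeth. We may assume $N\ge2L$, since otherwise the claimed bound is nonpositive for large $C$. Let $\boldsymbol\pi\in\boldsymbol\Pi_L$, and run the argument of Section 4.2 on $\boldsymbol\pi^{(N)}$. Only (4.8) needs checking.

The values of $p$ on consecutive cells differ by at most $L/(2N)$. A switching interval therefore contains $n'$ full cells with values in $[\frac14,\frac34]$, where $(n'+1)L/(2N)>\frac12$. Their total length exceeds $1/L-1/N\ge1/(2L)$, so (4.8) holds.

Hence $J(\boldsymbol\pi^{(N)})\le V-cL^{-1/2}$. Lemma 4.6 and the value estimate finish the proof. ∎

### 4.4 Proof of Theorem 3.6

The upper bound in part 2 is Proposition 4.4. For part 1, apply Proposition 4.2 with all $\mathcal Q_t=\mathcal Q$ and $T=\lceil\log L/\log(1/\gamma)\rceil$, followed by (4.1). The loss is at most $C(e(\mathcal Q)+|\mathcal Q|\log L/L)$. Now use (2.1).

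For the lower bounds, we reconstruct the fields $Wf$ from near-optimal Lipschitz ensembles. We need three lemmas.

**Lemma 4.7.** *If $W1\ge d>0$ almost everywhere, there is a standard task with $V=0$ and $V_L\le-c/L$ for all $L\ge1$.*

*Proof.* Modify the basic dynamics so that $x$ leads to $y$ under every action. Take
$$r(s,z,a)=-\mathbf 1_{s=y}|2z(o)-z(y)|-\mathbf 1_{s=o}(1-a)\min\{2z(y),1\}.$$
For a stationary ensemble with $p(\alpha)=\pi^\alpha(1|o)$,
$$J=-\frac\gamma2\int\Big(\big|W(p-\tfrac12)\big|+p(1-p)\,W1\Big). \tag{4.9}$$
Let $p$ alternate between $0$ and $1$ on equal intervals whose length tends to zero. Then $p-\frac12$ tends weakly to zero, and dominated convergence gives $V=0$.

Now let $p$ be $L/2$-Lipschitz. If it avoids $[\frac14,\frac34]$, then $p-\frac12$ has constant sign and $|W(p-\frac12)|\ge d/4$. Otherwise $p\in[\frac18,\frac78]$ on an interval of length $1/(4L)$. In both cases $J\le-c/L$. ∎

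**Lemma 4.8.** *For each integer $H\ge1$ there is a family $\Phi_H$ of at most $16H$ functions $[0,1]\to[-1,1]$, each 1-Lipschitz, with the following property.*

*Let $g:\mathcal I\to[0,1]$. For each $\phi\in\Phi_H$, let $p_\phi$ and $\ell_\phi\ge0$ satisfy (4.5), with a constant $c_0>0$ in place of $\frac1{16}$. If no $p_\phi$ is above $\frac34$ at one of $\alpha,\beta$ and below $\frac14$ at the other, then*
$$|g(\alpha)-g(\beta)|\le2^{-H}+\frac4{c_0}\sum_{\phi\in\Phi_H}\big(\ell_\phi(\alpha)+\ell_\phi(\beta)\big). \tag{4.10}$$

*Proof.* Use the functions
$$\phi(u)=2^{2-j}\tau\big(2^{j-2}(u-w)\big),\qquad 0\le j<H,\quad w\in2^{-j-2}\mathbb Z .$$
By periodicity there are at most $16$ for each $j$. Each equals $u-w$ when $|u-w|\le2^{-j}$.

Suppose $\delta=g(\alpha)-g(\beta)>2^{-H}$. Choose $j$ with $2^{-j-1}<\delta\le2^{-j}$, and choose $w$ within $\delta/4$ of the midpoint of the two values. Then $\phi(g(\alpha))\ge\delta/4$ and $\phi(g(\beta))\le-\delta/4$. By hypothesis, $p_\phi(\alpha)\le\frac34$ or $p_\phi(\beta)\ge\frac14$. So $\ell_\phi(\alpha)+\ell_\phi(\beta)\ge c_0\delta/4$. ∎

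Lemma 4.8 will give a separate partition for each field. The next lemma replaces these by a single partition.

**Lemma 4.9.** *Let $H=\lceil\log_2L\rceil$ and $\eta>0$. Suppose every $Wh$ with $|h|\le1$ is within $\eta$ in $L^1$ of a step function that is bounded by $2$ and has at most $L\eta$ jumps. Then some partition satisfies*
$$|\mathcal Q|\le1+12HL\eta,\qquad e(\mathcal Q)\le20H^2\eta .$$

*Proof.* Let $\mathcal D_j$ be the set of dyadic intervals of length $2^{-j}$. For $I\in\mathcal D_j$, let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Put $c_I(h)=\int\psi_I\,Wh$. A step function is orthogonal to $\psi_I$ unless it jumps inside $I$. Hence, for $|h|\le1$ and $\lambda>0$,
$$\#\{I\in\mathcal D_j:|c_I(h)|\ge\lambda\}\le L\eta+\eta/\lambda. \tag{4.11}$$

Call a nonempty set $X\subset\mathcal D_j$ *heavy* if some $|h|\le1$ satisfies $|c_I(h)|\ge4\eta/|X|$ for all $I\in X$. Take a maximal disjoint family of heavy sets $X_i$, with witnesses $h_i$. Let $\mathcal E_j$ be their union and $n=|\mathcal E_j|$.

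If $n>0$, set $h=\sum_i\pm\frac{|X_i|}{n}h_i$ with independent random signs, so that $|h|\le1$. Fix $I\in X_i$ and all signs except the $i$th. At least one value of the remaining sign gives $|c_I(h)|\ge4\eta/n$. Some choice of all signs therefore gives this inequality for at least $n/2$ intervals. By (4.11), $n/2\le L\eta+n/4$, so $|\mathcal E_j|\le4L\eta$.

By maximality, for any $|h|\le1$, the $k$th largest value of $|c_I(h)|$ outside $\mathcal E_j$ is less than $4\eta/k$. Therefore
$$\sum_{I\in\mathcal D_j\setminus\mathcal E_j}|c_I(h)|\le4\eta(1+j). \tag{4.12}$$

Form $\mathcal Q$ by cutting at the endpoints and midpoints of all intervals in $\bigcup_{j<H}\mathcal E_j$. It has the stated size. For $g=Wh$, the Haar expansion reads
$$E_{\mathcal D_H}g=\int g+\sum_{j<H}\sum_{I\in\mathcal D_j}c_I(h)\frac{\psi_I}{|I|}.$$
Deleting the terms with $I\notin\mathcal E_j$ leaves a function constant on the cells of $\mathcal Q$. By (4.12), the deleted terms have total $L^1$ norm at most $4\eta H^2$. The hypothesis also gives
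$$\|g-E_{\mathcal D_H}g\|_1\le2\eta+4L\eta\,2^{-H}\le6\eta .$$
Thus $g$ is within $10H^2\eta$ of a function constant on the cells of $\mathcal Q$. Since $E_{\mathcal Q}$ is an $L^1$ contraction, $\|g-E_{\mathcal Q}g\|_1\le20H^2\eta$. ∎

*Proof of the lower bound in part 1.* Put $\varepsilon=\mathcal R_L$ and $H=\lceil\log_2L\rceil$. By Lemma 4.7, $\varepsilon\ge c/L$.

Fix a measurable $f:\mathcal I\to[\frac12,1]$, so that $g=Wf\ge d/2$ almost everywhere. In the basic dynamics, let $x$ lead to $y$ under every action, and take
$$\mu^\alpha=\tfrac12\big(\delta_o+f(\alpha)\delta_x+(1-f(\alpha))\delta_\dagger\big).$$
For $\phi\in\Phi_H$, let $\tilde\phi$ equal $\frac d2\phi$ on $[\frac d2,1]$ and be linear on $[0,\frac d2]$ with $\tilde\phi(0)=0$. Use the reward (4.3) with $\tilde\phi$, $b_0=b_1=0$ and $\chi=1$. This is a task with $\mathcal S_0=\{x,y,\dagger\}$, and it satisfies $V-J=\frac\gamma2\int\ell$.

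Choose an ensemble in $\boldsymbol\Pi_L$ with loss at most $2\varepsilon$. Its functions $p_\phi,\ell_\phi$ satisfy $\int\ell_\phi\le C\varepsilon$. Outside a null set, they also satisfy the inequalities required in Lemma 4.8, with $c_0=d/32$.

By (4.6), the set $\{\frac14\le p_\phi\le\frac34\}$ has measure at most $C\varepsilon$. The one-dimensional area formula gives
$$\int_{1/4}^{3/4}\#\{p_\phi=w\}\,dw=\int_{\{1/4\le p_\phi\le3/4\}}|p_\phi'|\le CL\varepsilon .$$
So some level $w_\phi\in[\frac14,\frac34]$ is attained at most $CL\varepsilon$ times.

Cut $\mathcal I$ at all these points, for all $\phi\in\Phi_H$. The resulting partition $\mathcal Q_f$ has at most $CHL\varepsilon$ cut points. Inside a cell, each $p_\phi-w_\phi$ has constant sign, so (4.10) holds for almost every pair in the cell. Averaging gives
$$\|g-E_{\mathcal Q_f}g\|_1\le\sum_{I\in\mathcal Q_f}\frac1{|I|}\iint_{I\times I}|g(\alpha)-g(\beta)|\le2^{-H}+CH\varepsilon\le C'H\varepsilon .$$

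Every $|h|\le1$ can be written as $2(f_+-f_-)$, where $f_\pm=\frac34\pm\frac h4$ take values in $[\frac12,1]$. The hypothesis of Lemma 4.9 therefore holds with $\eta=CH\varepsilon$. That lemma and (2.1) give $\Sigma_L\le CH^3\varepsilon$. ∎

*Proof of the lower bound in part 2.* Fix a measurable $f:\mathcal I\to[0,1]$, an integer $H\ge1$ and $\phi\in\Phi_H$. Let every state lead to $\dagger$, and take
$$\mu^\alpha=\tfrac12\big(\delta_o+f(\alpha)\delta_y+(1-f(\alpha))\delta_\dagger\big),\qquad r(s,z,a)=\mathbf 1_{s=o}\,a\,\phi(\min\{2z(y),1\}).$$
This is a task with $\mathcal S_0=\{y,\dagger\}$. With $g=Wf$ and $p_\phi(\alpha)=\pi_0^\alpha(1|o)$, the loss is $\frac12\int\ell_\phi$, where $\ell_\phi=\phi^+(g)-p_\phi\,\phi(g)$ satisfies (4.5).

For $L$-Lipschitz ensembles, each $p_\phi$ varies by at most $\frac12$ over distances up to $1/L$. Thus (4.10) applies with $\beta=\alpha+\delta$ for any $\delta\le1/L$. Integrate it, take the infimum over each ensemble, and decompose $h=h^+-h^-$. This gives
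$$\omega(1/L)\le2^{1-H}+CH\,\mathcal R_L^{\rm td}.$$
If $\omega(1/L)>0$, choose $H=\lceil\log_2(4/\omega(1/L))\rceil$. ∎

## 5 Examples

### 5.1 Erdős–Rényi and Stochastic Block Graphons

Let $W$ be a step graphon on finitely many intervals, with positive degrees. Then $\Sigma_L\le C/L$. By Lemma 4.7 and Theorem 3.6, the worst stationary loss over standard tasks lies between $c/L$ and $C\log L/L$. In particular, for a positive constant graphon and $W_N=W$, the task of Lemma 4.7 has $V_N\to0>V_L$. The failure described in Remark 3.5 thus occurs even with uniform interactions.

### 5.2 Random Geometric Graphon

The third graphon in the experiments of [8] is
$$W(\alpha,\beta)=\psi\big(\min\{|\alpha-\beta|,1-|\alpha-\beta|\}\big),\qquad \psi(u)=e^{-u/(0.5-u)} .$$
It is Lipschitz and nonconstant. Its worst stationary loss is therefore $\Theta(L^{-1/2})$, although all labels are equivalent under rotation.

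On this graphon, the task of Lemma 4.7 has no optimal stationary ensemble, even among measurable ones. Indeed, $W$ acts by convolution on the circle, and $\psi$ is smooth on $[0,\frac12]$ with $\psi'(0)=-2$ and $\psi'(\frac12)=0$. Integration by parts shows that the $k$th Fourier multiplier is $c_0k^{-2}+\mathcal O(|k|^{-3})$ with $c_0>0$. The null space of $W$ therefore contains only trigonometric polynomials of mean zero. By (4.9), an optimum would give such a polynomial $p-\frac12$ with values $\pm\frac12$ almost everywhere, which is impossible.

### 5.3 A Fixed Quadratic Reward

The oscillations can be placed in the graphon instead of the reward. Use the basic task with $x$ always leading to $y$, with $b_0=b_1=0$, $\chi=1$ and $\phi(u)=u(u-\frac12)$. For $0<\vartheta\le1$, let
$$W^{(n)}(\alpha,\beta)=\tfrac12+n^{-\vartheta}\big(\tau(n\alpha)+\tau(n\beta)\big).$$
This graphon is $\vartheta$-Hölder in each variable with constant $1$, and its field is $g(\alpha)=\frac12+n^{-\vartheta}\tau(n\alpha)\ge\frac14$.

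On each of the $n$ periods of $g$, both $\phi^+(g)$ and $\phi^-(g)$ have integral at least $n^{-1-\vartheta}/64$. The switching argument based on (4.5) and (4.6) gives
$$V-V_L\ge c\,n\min\{n^{-1-\vartheta},L^{-1}\},$$
with $c$ independent of $n$. For $n=\lceil L^{1/(1+\vartheta)}\rceil$, the loss is at least $cL^{-\vartheta/(1+\vartheta)}$. Corollary 4.3 with $K=n$, followed by (4.1), gives the matching upper bound for every graphon in this Hölder class. One fixed task thus attains the worst-case rate over the class.

## 6 Conclusion

Under the contraction condition, Lipschitz dependence on the label has worst-case cost $\Theta(L^{-1/2})$ for stationary policies and $\Theta(L^{-1})$ for time-dependent policies on every nonconstant Lipschitz graphon. A uniform $1/\sqrt N$ guarantee for stationary ensembles therefore requires a policy class in which adjacent agents can differ by a constant.

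Three questions remain. The first is the exact logarithmic factors in Theorem 3.6. The second is a characterization for measurable graphons over standard tasks alone, since our converse uses label-dependent uncontrolled agents. The third is how much of the loss can be recovered when the planner may also choose the labelling.
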